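# A Self-Annealing Mechanism for One-Third Scaling in Deep Softmax Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax readout on frozen Gaussian features, trained by online SGD on hard labels, has test error and test loss of order $t^{-1/3}$. Whether this law survives feature learning has been left open. We answer the question for smooth networks of any depth, trained end to end, near a regular set of perfect classifiers. The answer depends on normalization. If the hidden layers are scale invariant, then at every constant learning rate, almost every run that learns the labels has time-averaged error and loss of exact order $t^{-1/3}$. Gradient noise inflates the hidden weights at just the rate needed to anneal the features. If the teacher is nondegenerate and even one hidden layer is unnormalized, the law fails. A constant rate cannot drive the loss to zero, and no bounded learning-rate rule gives a loss exponent above $1/5$, which is sharp. Annealing as $t^{-\gamma}$ improves the error exponent for frozen features, but lowers it to $(4-\gamma)/12$ in normalized networks. All results hold for the SGD iterates themselves, at finite width and for non-Gaussian inputs.

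## 1 Introduction

Neural scaling laws are usually traced to power laws in the data (Bordelon et al., 2020; Bahri et al., 2024). A recent alternative traces them to the softmax. Liu et al. (2026) obtained a one-third law for the loss when the targets are peaked. Kühn, Thelge and Rosenow (2026) obtained the same exponent for the classification error under online SGD. In their model, a student with logit scale $D$ learns only from examples within $O(1/D)$ of a decision boundary. This gives $D\asymp t^{1/3}$, while gradient noise displaces the student boundary by order $1/D$.

These theories train one linear layer. Their interest lies in the suggestion, supported by fits to multilayer perceptrons and language models, that the exponent carries over to deep networks. Kühn et al. leave open whether feature learning changes the asymptotic class, and there is a concrete reason why it might. The gradient of every hidden layer is multiplied by $D$, and so is the effect of its update on the logits. The feature noise seen by the softmax therefore grows like $D^2$.

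This leads to the question studied here: when every layer is trained, does the boundary-layer mechanism still set the learning curve?

**Our contributions.** We show that it does for normalized networks, and that it fails without normalization. The assumptions (A1)–(A6) allow any depth and any number of classes.

- **One-third law (Theorem 5).** With scale-invariant hidden layers and any constant learning rate, all layer norms grow as $t^{1/3}$. Error and loss decay as $t^{-1/3}$, with matching upper and lower bounds on their time averages.
- **One-fifth barrier (Theorem 6).** One unnormalized layer caps the loss exponent at $1/5$, even for learning rates chosen from the past of the run.
- **Schedules (Theorem 7).** We find the exact exponents for a range of power-law schedules. They show that $1/5$ is sharp, and that feature learning reverses the benefit of annealing.

The loss is nonconvex, so the rates are stated on the event that the run learns the labels. Proposition 8 shows that this event has high probability from a warm start. Proposition 1 verifies the assumptions for generic tanh teachers of every depth and width.

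Throughout, $f\lesssim g$ means $f\le Cg$ for a deterministic constant $C$, and $f\asymp g$ means $f\lesssim g\lesssim f$. Along a run, these relations are meant for all large $t$. Brackets $\langle\cdot\rangle$ average over a fresh example, and $|\cdot|$ is the Euclidean norm.

## 2 Related work

The closest work is Kühn et al. (2026), from which we take the boundary-layer picture and the distinction between loss and error. They solve a one-layer, permutation-symmetric Gaussian model in the thermodynamic limit, including prefactors. Liu et al. (2026) use gradient flow and an aligned-student ansatz. Lee et al. (2026) compare optimizers for a single softmax layer. In these works, the evidence for deep networks is empirical. Table 1 gives the comparison.

| Hidden layers | Constant rate | Error exponent, $\eta_t\propto t^{-\gamma}$ | Loss exponent | Range of $\gamma$ |
|---|---|---|---|---|
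| frozen (Kühn et al.) | $1/3$ | $(2+\gamma)/6$ | $(1-\gamma)/3$ | $(0,1)$ |
| trained, all normalized | $1/3$ | $(4-\gamma)/12$ | $(1-\gamma)/3$ | $(0,4/7)$ |
| trained, some unnormalized | loss does not vanish | $\gamma/2$ | $(1-\gamma)/3$ | $(2/5,4/7)$ |

*Table 1: Late-time exponents. The last two rows are proved here.*

One-third exponents for perceptrons appear in Baum (1990), Biehl and Riegler (1994), and Sclocchi and Wyart (2024). Our alignment inequality is a nonlinear version of Novikoff's (1962) perceptron argument. As in Frei et al. (2021), a bound on the mass near the boundary takes the place of a margin.

Scale-invariant weights grow under SGD and thereby reduce their own effective learning rate (Salimans and Kingma, 2016). Arora et al. (2019) used this to prove convergence to stationary points without tuning. We use the same identity. What is new is its coupling to a diverging readout, which determines the exponent.

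Implicit-bias results for separable data rely on a positive margin (Soudry et al., 2018; Lyu and Li, 2020; Schechtman and Schreuder, 2025). Here the classes touch, so mistakes never stop. Local analyses of SGD near a manifold of minimizers (Fehrman et al., 2020) use regularity conditions similar to ours. In our problem the infimum of the loss lies at infinity, and both curvature and noise change during training.

## 3 Online dynamics for a deep $K$-class student

### 3.1 Model assumptions

*(A1) Inputs and hard labels.* The input $x\in\mathbb R^N$ has a Lipschitz density $\rho$ with compact support $\mathcal X$. The label $y\in\{1,\dots,K\}$ is a function of $x$.

*(A2) Deep student.* The logits are
$$f(x;w)=w_0\,\phi(x;w_1,\dots,w_L)\in\mathbb R^K,\qquad L\ge1 .$$
The rows of the readout $w_0$ sum to zero. This loses nothing, since the mean row is never updated and does not affect the softmax. A hidden block $w_l$ is *normalized* if $\phi$ is unchanged by $w_l\mapsto\lambda w_l$ for all $\lambda>0$, and *plain* otherwise. Normalized blocks have dimension at least two.

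Put $R_l=|w_l|$ for the readout and for normalized blocks, and $R_l=1$ for plain blocks. Define
$$D=R_0,\qquad R=\min_{l\ge1}R_l,\qquad u_l=w_l/R_l .$$
Then $f(x;w)=Df(x;u)$. The *direction* $u$ lies in a product $\mathcal U$ of spheres and Euclidean spaces.

*(A3) Online SGD.* Let $p=\operatorname{softmax}(f)$ and $\ell=-\log p_y$. All blocks are trained with one learning rate on independent examples,
$$w^{t+1}=w^t-\eta_t\nabla\ell(x_t;w^t),\qquad t\ge t_0\ge1,$$
and the iterates are almost surely well defined. The test loss is $\mathcal L=\langle\ell\rangle$. The test error is $\epsilon=\Pr[f_y<\max_af_a]$.

*(A4) Regular perfect classifiers.* There is a nonempty compact set $M\subset\mathcal U$ on which $\epsilon=0$, and $f$ is $C^2$ near $\mathcal X\times M$. If exactly the classes $a_1,\dots,a_k$ tie for the largest logit at $(x,v)\in\mathcal X\times M$, then the vectors $\nabla_x(f_{a_1}-f_{a_i})$, $2\le i\le k$, are linearly independent.

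We call $x$ a *boundary point* of $v$ if $\rho(x)>0$ and $k=2$. We then write $\zeta_x(w)=f_{a_1}(x;w)-f_{a_2}(x;w)$ for the logit gap.

*(A5) Sharpness.* With $r=\operatorname{dist}(u,M)$, we have $\epsilon\gtrsim r$ near $M$. On $M$, the readout $v_0$ is a Lipschitz function of $(v_1,\dots,v_L)$.

*(A6) Every block moves the boundary.* For each $v\in M$ and $l\ge1$, some boundary point has $\nabla_{w_l}\zeta_x(v)\ne0$.

The *learning event* is
$$\mathcal E=\{r_t\to0\ \text{ and }\ D_t\to\infty\}.$$
It contains every run that approaches $M$ with vanishing loss, because bounded logits keep the loss away from zero.

**Assumption scope.** Weight normalization produces normalized blocks. So does a linear map followed by exact layer or RMS normalization with fixed gains. No other structure of $\phi$ is used. Condition (A4) requires realizable labels and a smooth network. The set $M$ may be a continuum, so (A5) does not require identifiable parameters. It does exclude singular solutions, such as duplicated neurons whose splitting moves the boundary only at second order.

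### 3.2 Nondegenerate teachers at every depth

We call $v$ a *nondegenerate teacher* if $M=\{v\}$ satisfies (A4) and, for every nonzero $z$ tangent to $\mathcal U$ at $v$, some boundary point has $z\cdot\nabla\zeta_x(v)\neq0$. This is the hard-label analogue of nonsingular Fisher information.

For a concrete family, split $x=(x',x'')$ with $x''\in\mathbb R^{K-1}$ and $N\ge K$. Let $\phi=(x'',H(x'),1)$, where $H$ is the last hidden layer of a fully connected tanh network of arbitrary depth and widths. The weights and biases of each layer form one block. It is used either as it is or after division by its norm.

**Proposition 1 (Nondegenerate teachers).** *A nondegenerate teacher satisfies (A5) and (A6). In the tanh family, for almost every $v\in\mathcal U$, the following holds. If $v$ generates the labels and its $K$ logits tie at some point with $\rho>0$, then $v$ is nondegenerate.*

For two classes, the tie condition only says that the decision boundary meets the data.

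## 4 Boundary layers with trained features

**The late-time region.** Fix a small $\delta>0$ and let
$$\mathcal N=\{r\le\delta,\ D\ge1/\delta\},\qquad q=\frac1D+r .$$
The quantity $q$ is the width of the active layer. It adds the softmax width to the displacement of the student boundary. Let $m_a=f_y-f_a$ and $m=\min_{a\ne y}m_a$. The activity of an example is measured by
$$\omega=\exp\bigl(-\tfrac12D\max\{m(x;u),0\}\bigr)\le1 .$$
We abbreviate $\nabla_l=\nabla_{w_l}$ and set $h=-w_0\cdot\nabla_0\ell$.

**Lemma 2 (Boundary-layer estimates).** *Under (A1)–(A6), in $\mathcal N$,*
$$\langle\omega\rangle\lesssim q,\qquad \langle1-p_y\rangle\asymp q,\qquad \epsilon\asymp r,\qquad\mathcal L\asymp Dq^2,\tag{1}$$
$$|h|\lesssim Dq\,\omega,\qquad\langle h\rangle\le C/D-cDq^2,\tag{2}$$
$$|\nabla_l\ell|\lesssim\omega D/R_l\quad(l\ge0),\qquad\langle|\nabla_l\ell|^2\rangle\gtrsim D/R_l^2\quad(l\ge1).\tag{3}$$

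**Alignment.** There are no closed order-parameter equations for a general deep network. We instead use the distance to the set of rescaled perfect classifiers,
$$\mathcal C=\{(\lambda_0v_0,\dots,\lambda_Lv_L):\ v\in M,\ \lambda_l\ge0,\ \lambda_l=1\text{ for plain }l\}.$$
Let $\pi$ be a measurably chosen nearest point of $\mathcal C$ to $w$. Put $Z=w-\pi$ and $V=|Z|^2$.

**Lemma 3 (Alignment inequality).** *Assume (A1)–(A6). Suppose that $M$ is a point, or that all hidden blocks are normalized and $\max_{l\ge0}R_l\le\kappa R$. Then, in $\mathcal N$,*
$$|Z\cdot\nabla\ell|\lesssim Dr\,\omega,\qquad\langle h+Z\cdot\nabla\ell\rangle\gtrsim Dq^2 .\tag{4}$$
*In the second case, $\delta$ and the constants depend on $\kappa$.*

Annealing drives $r$ below $1/D$, where a finer estimate is needed.

**Lemma 4 (Restoring force).** *For a nondegenerate teacher, in $\mathcal N$,*
$$R_l|\langle\nabla_l\ell\rangle|\lesssim Dr+1/D,\qquad\langle Z\cdot\nabla\ell\rangle\ge cDr^2-CD^{-3}.\tag{5}$$

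**Self-annealing.** The following balance is only a guide to the proofs. Gradient noise sustains $r^2\approx\eta/R^2$. In logit units, this is a residual variance
$$T=\eta D^2/R^2 .$$
The readout grows at rate $\dot D\approx\eta/D^2$ as long as $T$ is not large. A fraction $1/D$ of examples is active, and each gives a hidden gradient of size $D/R$. For a normalized block this yields $\frac{d}{dt}R^4\approx\eta^2D$. If $D\approx t^{1/3}$, then $R^4\approx t^{4/3}$. Thus $R$ keeps pace with $D$, and $T$ stays bounded without any schedule.

**Theorem 5 (One-third law with feature learning).** *Assume (A1)–(A6), with all hidden blocks normalized. Let $\eta_t=\eta>0$ be any constant. From any initial state, almost surely on $\mathcal E$,*
$$D_t\asymp R_{1,t}\asymp\dots\asymp R_{L,t}\asymp t^{1/3},\qquad\frac1t\sum_{s\le t}\epsilon_s\asymp\frac1t\sum_{s\le t}\mathcal L_s\asymp t^{-1/3}.$$
*The last iterate satisfies $\mathcal L_t=t^{-1/3+o(1)}$ and $\epsilon_t\le t^{-1/3+o(1)}$.*

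The learning rate need not be small, and the initial norms need not be balanced. Their common growth rate is a conclusion of the theorem.

## 5 Exponents without normalization and with learning rate schedules

A plain block has $R_l=1$ and cannot anneal itself. Keeping $T$ bounded then requires $\eta\lesssim D^{-2}$, which leaves $\dot D\lesssim D^{-4}$. No learning-rate rule escapes this constraint.

**Theorem 6 (One-fifth barrier).** *Assume (A1)–(A3), a nondegenerate teacher, and at least one plain block. Let $\eta_t\in[0,\eta_{\max}]$ be any function of the run before $x_t$ is drawn. Almost surely on $\mathcal E$,*
$$\liminf_{t\to\infty}\ (t\log^2t)^{1/5}\,\mathcal L_t>0 .$$
*If $\eta_t$ is a positive constant, then $\Pr(\mathcal E)=0$.*

For power-law schedules we obtain two-sided laws in both classes. Write
$$\bar{\mathcal L}_t=\frac1t\sum_{s\le t}\mathcal L_s,\qquad\bar\epsilon_t=\Bigl(\frac1t\sum_{s\le t}\epsilon_s^2\Bigr)^{1/2}.$$

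**Theorem 7 (Power-law schedules).** *Assume (A1)–(A3) and a nondegenerate teacher. Let $\eta_t=\eta_*t^{-\gamma}$ with $\eta_*>0$. Almost surely on $\mathcal E$:*

*(a) If all hidden blocks are normalized and $0<\gamma<4/7$, then $\bar\epsilon_t\asymp t^{-(4-\gamma)/12}$.*

*(b) If some block is plain and $2/5<\gamma<4/7$, then $\bar\epsilon_t\asymp t^{-\gamma/2}$.*

*In both cases, $D_t\asymp t^{(1-\gamma)/3}$ and $\bar{\mathcal L}_t\asymp t^{-(1-\gamma)/3}$. Each normalized block has $R_{l,t}\asymp t^{(4-7\gamma)/12}$.*

Letting $\gamma\downarrow2/5$ in (b) shows that the exponent in Theorem 6 is sharp. In (a), the error exponent decreases with $\gamma$, whereas for frozen features it increases. A smaller learning rate slows the growth of $R$ so much that the effective rate $\eta/R^2$ of the features ends up larger.

It remains to show that the learning event occurs.

**Proposition 8 (Entry into the late-time regime).** *Consider the setting of Theorem 5, with $\gamma=0$, or that of Theorem 7. For every $\kappa_0\ge1$ there is $\delta_0>0$ with the following property. At time $t_0$, let $D$ and the normalized $R_l$ be within a factor $\kappa_0$ of $t_0^{(1-\gamma)/3}$ and $t_0^{(4-7\gamma)/12}$, respectively. Let $r\le\delta_0$ if $\gamma=0$, and $r\le\delta_0/D$ if $\gamma>0$. Then $\Pr(\mathcal E)\to1$ as $t_0\to\infty$, uniformly over such states.*

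At constant learning rate, $t_0$ only labels the size of the initial weights. Large weights of comparable norms, with direction in a fixed neighborhood of $M$, are enough.

## 6 Discussion and scope

The one-third law extends to deep feature-learning networks, but the boundary layer alone does not explain it. The feature noise must also be annealed as fast as the readout amplifies it. Normalization does this automatically. Without it, SGD falls into a slower class, and a one-third decay toward a nondegenerate teacher can only be transient.

The results determine exponents, with constants that depend on the network and the data. They do not give prefactors, crossover times, or convergence from a random initialization. Singular overparameterized solutions, nonsmooth activations, label noise, weight decay and adaptive optimizers are outside the assumptions. In particular, we make no claim about the exponents measured in language models.

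## A Proofs of the theoretical results

Constants $c,C>0$ may change from line to line. They may depend on the network, the data, the learning-rate parameters and $\kappa_0$. They do not depend on $\delta$, which we decrease finitely many times. We write $\Delta X=X_{t+1}-X_t$. Homogeneity gives, for every $l\ge0$,
$$\nabla_lf(x;w)=\frac D{R_l}\nabla_lf(x;u),\qquad\nabla_l\ell=-\frac D{R_l}\sum_{a\ne y}p_a\nabla_lm_a(x;u).\tag{6}$$

### A.1 Proposition 1: boundary geometry and nondegenerate teachers

We first record two consequences of (A4).

**(G1) Thin layers have small mass.** For $r\le\delta$, the gap between the two largest entries of $f(x;u)$ is at most $s$ with probability $O(s)$.

Indeed, near any point of $\mathcal X\times M$, only the classes tied there come close to the top. For each pair of them, a fixed directional $x$-derivative of their gap stays away from zero. Fubini's theorem gives the local bound, and compactness makes it uniform.

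**(G2) Boundary patches.** Let $x_0$ be a boundary point of $v$. A *patch* is a sufficiently small ball around $x_0$, on which $\zeta_x$ denotes the gap between the two classes tied at $x_0$. On the patch $\rho\gtrsim1$, and the label is almost everywhere one of these two classes. For $u$ near $v$, the other classes stay a fixed distance below them. Since $\nabla_x\zeta_x\ne0$,
$$\Pr[x\in\text{patch},\ \zeta_x(u)\in I]\gtrsim|I|$$
for all intervals $I$ in a fixed neighborhood of zero.

In particular, the *layer* $\{x\in\text{patch}:|\zeta_x(u)|\le1/D\}$ has mass $\gtrsim1/D$. Both classes have probability $\gtrsim1$ there. By (6), on the layer,
$$\nabla_l\ell=\frac D{R_l}\bigl(\pm g\,\nabla_l\zeta_x(u)+O(e^{-cD})\bigr),\qquad c\le g\le1,\tag{7}$$
with the same sign and the same $g$ for all $l$. Finitely many patches serve all $u$ near $M$.

**Nondegeneracy implies (A5) and (A6).** For (A6), take $z$ supported in one block. For (A5), choose finitely many boundary points $x_j$ such that $\max_j|z\cdot\nabla\zeta_{x_j}(v)|\gtrsim|z|$ for tangent $z$. The vector $u-v$ is within $O(r^2)$ of the tangent space. Taylor's formula therefore gives, for each $u$ near $v$, one of their patches on which
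$$\zeta_x(u)-\zeta_x(v)\ \text{ has constant sign and modulus at least }cr.\tag{8}$$
Inputs in that patch for which $\zeta_x(v)$ has the opposite sign and modulus below $cr$ are misclassified. They have mass $\gtrsim r$ by (G2).

**The tanh family.** We use Fefferman's (1994) theorem, as stated by Vlačić and Bölcskei (2019). Consider fully connected tanh networks with affine output that satisfy two conditions in each layer, whose width we denote by $n$:

- all weights and biases are nonzero, and the biases have distinct absolute values;
- no ratio of two weights leaving the same unit is a fraction with denominator at most $100n^2$.

Two such networks that compute the same map differ only by permutations and sign changes of hidden units. The conditions are invariant under rescaling a layer, so they hold on an open dense set also when some layers are restricted to spheres.

For almost every $v$, the logits have the form
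$$f=W\bigl(x''-G(x';\vartheta)\bigr).$$
Here $W$ maps $\mathbb R^{K-1}$ invertibly onto the centered logit space, and $G$ is a tanh network with affine output. The pair consisting of $W$ up to positive scale and $\vartheta$ gives coordinates on this part of $\mathcal U$. Invertibility of $W$ gives (A4).

Consider the Gram matrix of the $\vartheta$-derivatives of $G$ in $L^2$ of the unit cube. It is analytic on a connected manifold. Suppose it were singular everywhere. Choose a point of maximal rank in the open set where Fefferman's conditions hold. Near it, the kernel contains a smooth nonvanishing vector field. Along an integral curve, $G$ is unchanged on the cube, and hence everywhere by analyticity. This contradicts Fefferman's theorem. The Gram matrix is therefore nonsingular almost everywhere.

Fix such a teacher, and let a tangent vector $(\dot W,\dot\vartheta)$ annihilate every $\zeta_x$. Then
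$$(e_a-e_b)^\top\bigl[\dot W(x''-G)-W\dot G\bigr]=0$$
at all boundary points between classes $a$ and $b$. The $K$-fold ties $x''=G(x')$ with $\rho>0$ project onto a nonempty open set of $x'$, and each is a limit of boundary points of every pair. Hence $\dot G=0$ on an open set, so $\dot\vartheta=0$.

It follows that $(e_a-e_b)^\top\dot WW^{-1}$ vanishes on the hyperplane where logits $a$ and $b$ agree. Thus each $e_a-e_b$ is a left eigenvector of $\dot WW^{-1}$. The relations $(e_a-e_b)+(e_b-e_c)=e_a-e_c$ force the eigenvalues to agree. So $\dot W$ is a multiple of $W$, and the tangent vector is zero. ∎

### A.2 Lemma 2: boundary-layer estimates

Write $m=m(x;u)$. Comparison with the nearest point of $M$ gives $m\ge-Cr$ almost everywhere. The top gap is at most $|m|$, so (G1) gives $\Pr[|m|\le s]\lesssim s$. Hence $\epsilon\lesssim r$ and $\langle\omega\rangle\lesssim r+1/D$. The bound $\epsilon\gtrsim r$ is (A5).

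From $\ell=\log(1+\sum_{a\ne y}e^{-Dm_a})$ we obtain $1-p_y\lesssim\omega$ and $\ell\lesssim Dq\,\omega$. This proves the upper bounds in (1), and by (6) the upper bound in (3).

On a layer, both $1-p_y$ and $\ell$ are $\gtrsim1$, so their means are $\gtrsim1/D$. On errors, $1-p_y\ge1/2$. Moreover, for small $c'$,
$$\Pr[m<-c'r]\ge cr-Cc'r\gtrsim r .$$
Since $\ell\ge-Dm$, this gives $\mathcal L\gtrsim Dr^2$ and completes (1). The lower bound in (3) follows from (7) and (A6).

Finally,
$$h=f_y(x;w)-\sum_ap_af_a(x;w)=\operatorname{Ent}(p)-\ell,$$
where $\operatorname{Ent}$ is the Shannon entropy. It is at most $Ce^{-Ds/2}$ when the top gap of $f(x;u)$ is $s$. Thus $\operatorname{Ent}(p)\lesssim\omega$, and (G1) gives $\langle\operatorname{Ent}(p)\rangle\lesssim1/D$. Since $Dq\ge1$, (2) follows. ∎

### A.3 Lemma 3: alignment inequality

Write $\pi_l=\lambda_lv_l$ with $v\in M$, and put $z_l=Z_l/R_l$. The distance from a unit vector to a ray lies between half the chord and the whole chord. Optimality of $\lambda_l$ therefore gives $\frac12|u_l-v_l|\le|z_l|\le|u_l-v_l|$. Let $v'$ be a nearest point of $M$ to $u$. Comparing $\pi$ with $(R_lv'_l)_l$, we obtain at every state
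$$\tfrac14\min_{l\ge0}R_l^2\;r^2\le V\le\max_{l\ge0}R_l^2\;r^2 .\tag{9}$$

We claim that $|z|\lesssim r$. This is immediate if $M$ is a point. In the other case, (9) gives $|z_l|\le\kappa r$ for $l\ge1$. The hidden parts of $v$ and $v'$ then differ by $O(r)$. By (A5) so do their readouts, which proves the claim. The first bound in (4) now follows from (6).

By (6) and Taylor's formula,
$$h+Z\cdot\nabla\ell=D\sum_{a\ne y}p_a\bigl[m_a(u)-z\cdot\nabla m_a(u)\bigr]=D\sum_{a\ne y}p_a\bigl[m_a(u-z)+O(r^2)\bigr].$$
Homogeneity gives $m_a(u-z)=(\lambda_0/D)\,m_a(v)$, with $\lambda_0/D\ge1/2$ and $m_a(v)\ge0$ almost everywhere. Hence
$$h+Z\cdot\nabla\ell\ge D(1-p_y)\bigl[\tfrac12m(v)-Cr^2\bigr].$$
By (1) and (G1), for every $s>0$,
$$\langle(1-p_y)\,m(v)\rangle\ge s\bigl(\langle1-p_y\rangle-\Pr[m(v)\le s]\bigr)\ge s(cq-Cs).$$
Taking $s$ to be a small multiple of $q$ gives a lower bound $cq^2$. The remainder satisfies $\langle1-p_y\rangle r^2\lesssim\delta q^2$ and is absorbed. ∎

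### A.4 Lemma 4: restoring force

At fixed $D$, let $p(u)=\operatorname{softmax}(Df(x;u))$ and
$$\Gamma(u)=D\bigl\langle(p(u)-e_y)^\top\nabla f(x;u)\bigr\rangle .$$
Then $\Gamma_l=R_l\langle\nabla_l\ell\rangle$ and $\langle Z\cdot\nabla\ell\rangle=z\cdot\Gamma(u)$, where $z=u-v+O(r^2)$.

**The force at the teacher.** We show that $|\Gamma(v)|\lesssim1/D$. Let $\psi(s)=\log\sum_ae^{s_a}-\max_as_a$. Since $v$ is perfect,
$$\Gamma(v)=\int\rho\,\nabla_u[\psi(Df)]\,dx\quad\text{at }u=v .$$
Take a smooth partition of unity $\{\chi_j\}$ on small balls centered in $\mathcal X$. On each ball, drop from $\psi$ the classes not tied at the center. The cost is exponentially small in $D$.

Fix a unit parameter direction $e$. By (A4), there is a $C^1$ vector field $Y$ on the ball such that $Y\cdot\nabla_x$ and $e\cdot\nabla_u$ agree on all gaps between the remaining classes. The function $\psi$ is Lipschitz and depends only on those gaps. The contribution of the ball is therefore
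$$\int\chi_j\rho\;Y\cdot\nabla_x[\psi(Df)]\,dx=-\int\psi(Df)\operatorname{div}(\chi_j\rho Y)\,dx=O(1/D).$$
The last step uses the exponential decay of $\psi$ in the top gap and the local bound behind (G1).

**Large displacement.** Suppose $Dr\ge\kappa_1$ for a large constant $\kappa_1$. Then $|\Gamma|\lesssim Dq\lesssim Dr$. By (2) and (4), $z\cdot\Gamma\ge cDq^2-C/D\gtrsim Dr^2$.

**Small displacement.** Suppose $Dr\le\kappa_1$. The logit difference $F=D(f(x;u)-f(x;v))$ is then bounded. Along the segment between the two logit vectors, the softmax probabilities $p^s$ change by bounded factors. Consequently $|p(u)-p(v)|\lesssim Dr(1-p_y(v))$, which has mean $O(r)$. Also
$$\Gamma(u)-\Gamma(v)=D\bigl\langle(p(u)-p(v))^\top\nabla f(x;v)\bigr\rangle+O(r).$$
This proves the first bound in (5). Since $D\nabla f(x;v)z=F+O(Dr^2)$,
$$z\cdot(\Gamma(u)-\Gamma(v))=\langle(p(u)-p(v))\cdot F\rangle+O(r^2).$$
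The integrand equals $\int_0^1\operatorname{Var}_{p^s}(F)\,ds\ge0$. On the teacher's layer in the patch from (8), it is $\gtrsim D^2r^2$. Its mean is therefore $\gtrsim Dr^2$. Finally, $|z\cdot\Gamma(v)|\lesssim r/D$, and Young's inequality gives the second bound. ∎

### A.5 Growth of the layer norms

#### A.5.1 A martingale bound

**Lemma 9.** *Let $X_t$ be revealed at step $t$. Let $b_t\ge0$ and $\Lambda_t$ be known before that step, with $\Lambda_t$ nondecreasing and $\Lambda_t\ge\sum_{s\le t}b_s$. Suppose $\langle X_t^2\rangle\le Cb_t\Lambda_t^{3/4}$. For each $\theta>0$ there is a random variable $\Xi$ with $\Pr[\Xi>k]\le C_\theta k^{-1/4}$ and*
$$\Bigl|\sum_{s\le t}(X_s-\langle X_s\rangle)\Bigr|\le\theta\Lambda_t+\Xi\qquad\text{for all }t.$$

*Proof.* The martingale $Q_t=\sum_{s\le t}(X_s-\langle X_s\rangle)/(k/\theta+\Lambda_s)$ has total conditional variance at most
$$C\sum_sb_s\Bigl(k/\theta+\sum_{i\le s}b_i\Bigr)^{-5/4}\le4C(k/\theta)^{-1/4}.$$
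By Doob's inequality, $\sup|Q_t|\le\theta/2$ outside an event of probability $C_\theta k^{-1/4}$. Summation by parts bounds the sum in the lemma by $2(k/\theta+\Lambda_t)\sup|Q_t|$. ∎

In the rest of A.5 and in A.6, $\eta_t=\eta_*t^{-\gamma}$ is as in Theorem 5 or 7, and $d_t=t^{(1-\gamma)/3}$. The bounds along the run are proved in two readings at once.

- **(I)** The initial state is arbitrary. The bound holds almost surely on $\mathcal E$, for all large $t$.
- **(II)** The initial state is as in Proposition 8, and $\tau$ is the first time outside $\mathcal N$. The bound holds for all $t_0\le t\le\tau$, with probability tending to one as $t_0\to\infty$.

When applying Lemma 9, we multiply the increment by the indicator that the current state lies in $\mathcal N$ and obeys the bounds already established. In (I) this changes finitely many terms, which we absorb into $\Xi$. In (II), with probability tending to one, it changes no term before $\tau$. There $\Xi$ is bounded in probability uniformly in $t_0$, while the scales it is compared with diverge.

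#### A.5.2 Upper bound on the readout

We have $\Delta D^2=2\eta h+\eta^2|\nabla_0\ell|^2$. For any bounded $\eta$, Lemma 2 and the inequality $q\le\theta Dq^2+1/(\theta D)$ give
$$|\Delta D^2|\lesssim\eta Dq\,\omega,\qquad\langle\Delta D^2\rangle\le\eta(C/D-cDq^2).$$
Expanding $(D^2)^{k/2}$ leaves a remainder of mean $O(\eta^2D^{k-2}q^3)$. It is absorbed because $q/D$ is small. Thus, in $\mathcal N$,
$$\langle\Delta D^k\rangle\le\eta\,(CD^{k-3}-cD^{k-1}q^2),\qquad k=4,5.\tag{10}$$

Set
$$S_t=\sum_{s<t}\eta_sD_s^3q_s^2,\qquad A_t=A_*+\sum_{s<t}\eta_sD_s .$$
In (II) take $A_*=d_{t_0}^4$. In (I) take a finite random constant that absorbs the early terms and $\Xi$.

Since $\langle(\Delta D^4)^2\rangle\lesssim\eta^2D^6q^3\lesssim D^3\Delta S$, Lemma 9 applies with $b=\Delta S$ and $\Lambda_t=S_{t+1}+\max_{s\le t}D_s^4$. Sum (10) with $k=4$, choose $\theta$ small, and take the running maximum. This gives, from time $t_0$ on,
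$$\max_{s\le t}D_s^4+S_t\lesssim A_t .\tag{11}$$
Hence $\Delta A\lesssim\eta A^{1/4}$, so $\Delta A^{3/4}\lesssim\eta$. It follows that
$$A_t\lesssim d_t^4,\qquad D_t\lesssim d_t .\tag{12}$$

#### A.5.3 Normalized blocks

Let $A'_t=\eta_{t_0}A_*+\sum_{s<t}\eta_s^2D_s$. Since $\eta_t$ is nonincreasing, (11) and summation by parts give
$$\eta_tD_t^4+\sum_{s<t}\eta_s\Delta S_s\lesssim A'_t .\tag{13}$$
For a normalized block, $w_l\cdot\nabla_l\ell=0$. With $X=\eta^2R_l^2|\nabla_l\ell|^2$, we therefore have exactly
$$\Delta R_l^4=2X+X^2/R_l^4 .$$
By Lemma 2,
$$\eta^2D\lesssim\langle X\rangle\lesssim\eta^2D^2q\le\eta\,\Delta S,\qquad X\lesssim(\eta D^4)^{1/2}.$$
Apply Lemma 9 with $b=\langle X\rangle$ and $\Lambda_t=1+\sum_{s\le t}b_s+\max_{s\le t}\eta_sD_s^4$. Using (13),
$$c(A'_t-A'_{t_0})-C\theta A'_t-\Xi-1\le\sum_{s<t}X_s\le CA'_t+\Xi+1 .$$
In (II), $R_{l,t_0}^4\asymp A'_{t_0}\to\infty$. So in (II), and in (I) whenever $A'_t\to\infty$, we obtain $R_l^4\gtrsim A'_t$. Then $X\lesssim R_l^4$, so $\Delta R_l^4\lesssim X$, and
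$$R_{l,t}^4\asymp A'_t .\tag{14}$$

For $\gamma=0$, $A'_t=\eta A_t$ always diverges.

For $\gamma>0$, we conclude that $T=\eta D^2/R^2$ is smaller than any fixed constant, in both readings. Indeed, for a normalized block, (13) and (14) give $\eta D^2/R_l^2\lesssim\eta^{1/2}$. If instead $A'_t$ stays bounded in (I), then $\eta D^4$ is bounded and $R_l$ is nondecreasing, so the ratio again tends to zero. For a plain block, (12) gives $\eta D^2\lesssim t^{(2-5\gamma)/3}$, which vanishes because $\gamma>2/5$.

#### A.5.4 Lower bound on the readout

Keeping $\pi$ fixed for one step gives
$$\Delta V\le\xi:=-2\eta Z\cdot\nabla\ell+\eta^2|\nabla\ell|^2 .\tag{15}$$
Subtract this from $\Delta D^2$. The readout noise cancels:
$$\Delta(D^2-V)\ge\chi:=2\eta(h+Z\cdot\nabla\ell)-\eta^2\sum_{l\ge1}|\nabla_l\ell|^2 .$$
Let $B_t=\sum_{s<t}\eta_sD_sq_s^2$. Whenever Lemma 3 applies and $T\lesssim1$, we have $|\chi|\lesssim\eta Dq\,\omega$ and
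$$\langle\chi\rangle\ge(c-CT)\,\Delta B,\qquad\langle\chi^2\rangle\lesssim D\,\Delta B .\tag{16}$$
By (12), Lemma 9 applies with $b=\Delta B$ and $\Lambda_t=B_{t+1}+d_t^2$. Also by (12),
$$B_t\ge\sum_{s<t}\eta_s/D_s\gtrsim d_t^2-d_{t_0}^2 .$$

**Case $\gamma>0$.** Here $M$ is a point and $T$ is small. Summing (16) gives
$$D_t^2\ge D_{t_0}^2-V_{t_0}+cB_t-\theta d_t^2-\Xi .$$
In (II), $D_{t_0}^2-V_{t_0}\gtrsim d_{t_0}^2$ by (9). For small $\theta$, we conclude in both readings that
$$D_t\asymp d_t,\qquad B_t\lesssim d_t^2 .\tag{17}$$

**Case $\gamma=0$.** By (11), (12) and (14), $D\lesssim R\asymp R_l\lesssim d_t$ for all $l\ge1$. Thus Lemma 3 applies with a deterministic $\kappa$, and $T\lesssim1$. Now $T$ need not be small, so we first use the whole norm. Scale invariance gives $w\cdot\nabla\ell=-h$, and all the noise cancels:
$$\Delta(|w|^2-V)\ge2\eta(h+Z\cdot\nabla\ell).$$
The right side has mean $\gtrsim\Delta B$ and second moment $\lesssim D\,\Delta B$. The preceding argument, with $|w|$ in place of $D$, gives $|w|\asymp d_t$ and $B_t\lesssim d_t^2$. Hence $R\asymp d_t$.

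It remains to exclude dips of $D$. Choose $c_1>0$ so small that $D_t\le c_1d_t$ makes the factor $c-CT$ in (16) at least $c/2$. In (II), also take $c_1<1/\kappa_0$.

Suppose $D_t\le c_1d_t$, and let $s\le t$ be the first time of the current stretch on which this inequality holds. Since $|\Delta D|\lesssim1$, we have $D_s\ge c_1d_s/2$. This suffices if $s=t$. Otherwise $V_s\lesssim\delta^2d_s^2$ by (9). The martingale part of $\sum\chi$ over $[s,t)$ is at most $C\theta d_t^2+2\Xi$ in modulus. For small $\delta$, therefore,
$$D_t^2\ge\tfrac18c_1^2d_s^2+c(d_t^2-d_s^2)-C\theta d_t^2-2\Xi\gtrsim d_t^2 .$$
In (I), the stretch may reach back beyond the random time from which the earlier bounds hold. We then start it at that time, and the second term dominates. So (17) holds for $\gamma=0$ as well.

In all cases $A'_t\asymp t^{(4-7\gamma)/3}$, which diverges. By (14), each normalized block has
$$R_{l,t}\asymp t^{(4-7\gamma)/12}.\tag{18}$$

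### A.6 Confinement near the perfect classifiers

Call a state at time $t$ *good* if it lies in $\mathcal N$ and its norms obey (17) and (18). Put $\sigma^2=\eta/R^2=T/D^2$. At good states,
$$\begin{aligned}T&\asymp t^{-\gamma/2},&\sigma^2&\asymp t^{-(4-\gamma)/6}&&\text{if all hidden blocks are normalized},\\ T&\asymp t^{(2-5\gamma)/3},&\sigma^2&\asymp t^{-\gamma}&&\text{if some block is plain}.\end{aligned}\tag{19}$$
In both cases $\eta\lesssim T\lesssim1$, and $D^{-4}=o(\sigma^2)$ because $\gamma<4/7$. By (9), $R^2r^2\lesssim V\lesssim D^2r^2$.

The increment $\xi$ in (15) satisfies $|\xi|\lesssim\eta\omega(Dr+T)$. Its noise term has mean $O(\eta Tq)$, and $Tq\le\theta Dr^2+C_\theta D\sigma^2$. For its drift term, use (2) and (4) when $\gamma=0$, where $\sigma\asymp1/D$, and use (5) when $\gamma>0$. This gives
$$\langle\xi\rangle\le\eta D(C\sigma^2-cr^2),\qquad\langle\xi^2\rangle\lesssim(\eta Dq)\,\eta D(r^2+\sigma^2).\tag{20}$$

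Let $J=\sqrt{T(T+V)}$. Since $\eta Dr\lesssim\sqrt{\eta TV}$, both $|\xi|$ and $\eta Dq$ are $O(J)$. Fix an integer $k\ge2$. If $V/T$ exceeds a large constant depending on $k$, then $r^2/\sigma^2$ is large and $J/V$ is small. Expanding $(V+\xi)^k$ gives
$$\langle\Delta V^k\rangle\le V^{k-1}\eta Dr^2\,(-c+C_kJ/V)\le-c\,(\eta/D)V^k .$$
Otherwise both $V$ and $V+\xi$ are $O_k(T)$. At every good state, therefore,
$$\langle\Delta V^k\rangle\le C_kT^k-c\,(\eta/D)V^k .\tag{21}$$
In particular, for $\gamma=0$ and $k\beta>1$,
$$t^{-k\beta}V_t^k+C_k\sum_{s\ge t}s^{-k\beta}\tag{22}$$
is a nonnegative supermartingale when stopped at the first state that is not good.

### A.7 Theorem 5: one-third law

We use reading (I). The norm laws are (17) and (18). By (1), $\sum_{s<t}\mathcal L_s\asymp B_t\asymp t^{2/3}$. Since $\epsilon\le\mathcal L/\log2$, the upper bound on the averaged error follows.

On $\mathcal E$, all states are good from some time on. Start (22) at each deterministic time and take a countable union. This gives $V_t=O(t^\beta)$ almost surely on $\mathcal E$, for every $\beta>0$. The last-iterate claims follow from $\epsilon\asymp\sqrt V/D$ and $\mathcal L\asymp(1+V)/D$.

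It remains to bound the error from below. The idea is that a student too close to $M$ is pushed away by the next active example.

Use (A6) with $l=1$ to choose finitely many boundary points $x_j$ whose patches serve all of $M$. Let $\zeta(w)=(\zeta_{x_j}(w))_j$. Both tied labels have positive mass in every neighborhood of $x_j$. By continuity, $\zeta_{x_j}$ therefore vanishes on all of $M$, and $|\zeta(w)|\lesssim Dr$.

At a good state all norms are comparable. Hence $|\nabla\zeta|\lesssim1$ and $|\nabla^2\zeta|\lesssim1/D$ along the step, and $|\Delta\zeta|\lesssim\omega$. For an example $x$ in the layer of the appropriate patch, (7) gives
$$\Delta\zeta_{x_j}=\mp\eta g\,\nabla\zeta_{x_j}(w)\cdot\nabla\zeta_x(w)+O(1/D).$$
For small enough patches, the inner product is at least $\frac12|\nabla\zeta_{x_j}(w)|^2\gtrsim1$. Thus $|\Delta\zeta|\ge c$ with probability at least $c/D$.

Let $\Theta=\min\{|\zeta|^2,1\}$, and fix a small $c_2>0$.

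- If $Dr\le c_2$, then $\Delta\Theta\ge-Cc_2\omega$ always, and $\Delta\Theta\ge c$ on the event just described. Hence $\langle\Delta\Theta\rangle\ge(c-Cc_2)/D\gtrsim1/D$.
- If $Dr>c_2$, then $1/D\lesssim r$ and $\langle|\Delta\Theta|\rangle\lesssim q\lesssim r$.

In both cases,
$$\langle\Delta\Theta\rangle\ge c/D-Cr,\qquad\langle(\Delta\Theta)^2\rangle\lesssim q\lesssim\Delta B .$$
Sum over time and apply Lemma 9. Since $\Theta$ is bounded,
$$C\sum_{s<t}r_s\ge c\sum_{s<t}D_s^{-1}-C\theta t^{2/3}-\Xi-1\gtrsim t^{2/3}.$$
As $\epsilon\asymp r$, the proof is complete. ∎

### A.8 Theorem 6: one-fifth barrier

Let block $1$ be plain, and put $U=|w_1-v_1|^2$. Define
$$\Psi=D^5-\lambda D^3U,$$
with $\lambda>0$ small. In $\mathcal N$, and one step after any state in $\mathcal N$, (3) gives $U\lesssim D^2$. So $\Psi\ge D^5/2$ at all those states.

We have exactly
$$\Delta U=-2\eta(w_1-v_1)\cdot\nabla_1\ell+\eta^2|\nabla_1\ell|^2,\qquad\Delta(D^3U)=D_{t+1}^3\Delta U+U\Delta D^3 .$$
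In $\mathcal N$, the first term of $\Delta U$ is $O(\eta Dr\omega)$. The second is nonnegative, with mean $\gtrsim\eta^2D$. Also $D_{t+1}\asymp D$, $U\le r^2$ and $|\Delta D^3|\lesssim\eta D^2$. Hence
$$\langle\Delta(D^3U)\rangle\ge c\eta^2D^4-C\eta D^4q^2 .$$
Combine this with (10) for $k=5$. For small $\lambda$, the terms in $q^2$ have a negative sum, and
$$\langle\Delta\Psi\rangle\le C\,\eta D^2-c\lambda\,(\eta D^2)^2\le C' .\tag{23}$$
The constant $C'$ does not depend on the choice of $\eta\in[0,\eta_{\max}]$.

Start at any time $t_1\ge2$ at which the state is in $\mathcal N$, and stop on leaving $\mathcal N$. By (23),
$$\frac{\Psi_t}{t\log^2t}+C'\sum_{s\ge t}\frac1{s\log^2s}$$
is a nonnegative supermartingale, so it is almost surely bounded. On $\mathcal E$, the run stays in $\mathcal N$ from some time on. Thus $D_t^5=O(t\log^2t)$, and $\mathcal L\gtrsim1/D$ gives the first claim.

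For constant $\eta>0$ and small $\delta$, (23) gives $\langle\Delta\Psi\rangle\le-1$ throughout $\mathcal N$. Since $\Psi\ge0$ up to and including the exit time, every visit to $\mathcal N$ ends almost surely. Hence $\Pr(\mathcal E)=0$. ∎

### A.9 Theorem 7: power-law schedules

We use reading (I). The norm laws are (17) and (18). To remove time weights, we use the following fact. If $x_s\ge0$ and $\mu>\max\{0,\nu\}$, then
$$\sum_{s\le t}s^\nu x_s\asymp t^\mu\quad\Longrightarrow\quad\sum_{s\le t}x_s\asymp t^{\mu-\nu}.\tag{24}$$
The upper bound follows by summing dyadic blocks. For the lower bound, the block $(t/C,t]$ carries a fixed fraction of the weighted sum when $C$ is large.

**Loss.** By (1) and A.5.4, $\sum_{s<t}\eta_s\mathcal L_s\asymp B_t\asymp d_t^2$. Now (24) gives $\bar{\mathcal L}_t\asymp t^{-(1-\gamma)/3}$.

**Error, upper bound.** By (19), $\sum_{s<t}\eta_sD_s\sigma_s^2\asymp t^\mu$, where $\mu=(4-7\gamma)/6$ in case (a) and $\mu=(4-7\gamma)/3$ in case (b). Also $\eta D\asymp t^{(1-4\gamma)/3}\lesssim t^{\mu/2}$. By (20), Lemma 9 therefore applies to $\xi$, with
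$$b=\eta D(r^2+\sigma^2),\qquad\Lambda_t=t^\mu+\sum_{s\le t}b_s .$$
Summing (15) and using $V\ge0$ gives $\sum_{s<t}\eta_sD_sr_s^2\lesssim t^\mu$.

**Error, lower bound.** In case (a), let $P$ project orthogonally to $v_1$, and set $U=|Pw_1|^2$. In case (b), number the blocks so that block $1$ is plain, let $P$ be the identity, and set $U=|w_1-v_1|^2$. In $\mathcal N$,
$$\Delta U=-2\eta Z_1\cdot\nabla_1\ell+\eta^2|P\nabla_1\ell|^2 .$$
We have $|P\nabla_1\ell|^2\ge\frac12|\nabla_1\ell|^2$. In case (a) this holds because $\nabla_1\ell$ is orthogonal to $u_1$, which is close to $v_1$. Since $R_1\asymp R$ and $|Z_1|\le R_1r$, (3) and (5) give
$$\langle\Delta U\rangle\ge\eta D\,(c\sigma^2-Cr^2-CD^{-4}).$$
The second moment of $\Delta U$ obeys the same bound as that of $\xi$. Moreover $D^{-4}=o(\sigma^2)$, and $U\lesssim R^2r^2=o(t^\mu)$ on $\mathcal E$. Summing and applying Lemma 9 gives $\sum_{s<t}\eta_sD_sr_s^2\gtrsim t^\mu$.

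The two bounds and (24) yield $\bar\epsilon_t\asymp\sigma_t$. The exponents are those in (19). ∎

### A.10 Proposition 8: entry into the late-time regime

We use reading (II). With probability tending to one, the norm bounds (17) and (18) hold up to and including time $\tau$. All earlier states are then good, and an exit can occur only through $r>\delta$. Let $c_3>0$ be a small constant.

**Case $\gamma=0$.** By (9), $V_{t_0}\lesssim\delta_0^2t_0^{2/3}$. Apply the maximal inequality to (22) with $\beta=1/6$ and $k>6$. Outside an event of probability $(C\delta_0^2/(c_3\delta^2))^k+o(1)$,
$$V_t\le c_3\delta^2\,t_0^{1/2}\,t^{1/6}\qquad\text{for all }t\le\tau .$$
Choose $\delta_0$ so that the base of the $k$-th power is at most $1/2$. Since $k$ is arbitrary, the exceptional probability tends to zero. By (9), for small $c_3$, we obtain $r_t^2\le\frac12\delta^2(t_0/t)^{1/2}$ for all $t\le\tau$. Hence $\tau=\infty$, and $\mathcal E$ holds.

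**Case $\gamma>0$.** Now $V_{t_0}\lesssim\delta_0^2$. By (19), $T\lesssim t^{-\beta}$ for some $\beta>0$. For $k\beta>1$, (21) shows that
$$V_t^k+c\sum_{s<t}\frac{\eta_s}{D_s}V_s^k+C_k\sum_{s\ge t}s^{-k\beta},$$
stopped at the first state that is not good, is a nonnegative supermartingale. As before, with probability tending to one, $V_t\le c_3\delta^2$ for all $t\le\tau$. Since $r^2\lesssim V$, this forces $\tau=\infty$.

The supermartingale converges, so $V_t$ converges and $\sum_s(\eta_s/D_s)V_s^k<\infty$. Because $\sum_s\eta_s/D_s=\infty$, the limit of $V_t$ is zero. Thus $r_t\to0$ and $D_t\to\infty$. ∎
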